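\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The SHQP strategy without a dual minimizer]{Root-exponential convergence of Dykstra's algorithm with supporting halfspaces\\ when there is no dual minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When convex sets meet tangentially, the dual of the problem of projecting onto their intersection may have no minimizer. The corrections in Dykstra's algorithm are then unbounded, and the errors are not summable. We show that both defects are removed by Pang's extension of the simultaneous Dykstra's algorithm, which also projects onto a set cut out by supporting halfspaces. If the latest halfspaces are kept, then the corrections are bounded for arbitrary closed convex sets in a Hilbert space. If all halfspaces are kept, and the sets lie in $\mathbb{R}^{n}$ and have analytic boundaries near the solution, then the error after $k$ iterations is $O(e^{-c\sqrt{k}})$. No constraint qualification is needed, and the order of contact is arbitrary. The exponent $\sqrt{k}$ is optimal over the choices that the algorithm allows. Over the same choices, bounded memory or cyclic projections can make the rate polynomial.
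\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_{1},\dots,C_{m}$ be closed convex subsets of a Hilbert space $X$ with a common point, and let $d\in X$. The best approximation problem is
\[
(BAP)\qquad\min\ \tfrac{1}{2}\|x-d\|^{2}\quad\text{s.t.}\quad x\in C:=C_{1}\cap\cdots\cap C_{m}.
\]
Its solution is $\bar{x}=P_{C}(d)$. Its dual has a minimizer exactly when $d-\bar{x}\in\sum_{i}N_{C_{i}}(\bar{x})$. This can fail for two tangent discs, and we are mainly interested in problems where it fails.

We begin with what is known about Dykstra's algorithm and about the use of supporting halfspaces.

\subsection{Dykstra's algorithm and its rate of convergence}

Dykstra's algorithm \cite{Dyk83} solves the BAP by projecting onto one set at a time while storing a correction vector for each set. It converges to $\bar{x}$ under no further assumption \cite{BD86}, and the corrections are the iterates of alternating minimization on the dual \cite{Han88,GM89}. A simultaneous version is due to Iusem and De Pierro \cite{IDP91}.

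Convergence is linear for halfspaces \cite{DH94}. Wang and Pong \cite{WP24} obtained linear and power rates for cone reducible sets, under a relative interior condition and a genericity condition on $d$. Bounds of order $1/k$ on the dual values, and of order $1/k^{2}$ for accelerated variants, are given in \cite{CP15,Pan16}. A dual minimizer exists in all of these settings. Some such restriction is necessary for fast convergence: Gaffke and Mathar \cite{GM89} showed that an error of order $k^{-1-\delta}$ with $\delta>0$ forces a dual minimizer to exist.

For degenerate intersections, Borwein, Li and Yao \cite{BLY14} proved that cyclic projections onto sets defined by convex polynomials converge at a power rate, whose exponent deteriorates with the degree and the dimension. Rates for Halpern's method for the BAP under H\"{o}lder error bounds are in \cite{BGBS26}. The result closest in spirit to ours is in \cite{ABBIS21}, where the circumcentered-reflection method is shown to converge linearly for certain epigraphs tangent to a hyperplane. That result concerns the feasibility problem for two sets.

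\subsection{Supporting halfspaces and the extended Dykstra's algorithm}

A projection onto $C_{i}$ from outside reveals a halfspace containing $C_{i}$. The supporting halfspace and quadratic programming (SHQP) strategy of Pang \cite{Pan15} collects these halfspaces and projects onto their intersection, much as in Kelley's cutting plane method \cite{Kel60}. Under conditions on the normal cones, it gives superlinear convergence for the feasibility problem \cite{Pan15}.

In \cite{Pan16}, Pang combined this strategy with Dykstra's algorithm. His extended algorithm has one more set $C_{m+1}^{k}\supset C$, which changes with the iteration $k$ and has its own correction. He proved convergence in general. He proved an $O(1/k)$ dual rate when a dual minimizer exists and the corrections are bounded, and he derived boundedness from a constraint qualification \cite[Theorems 4.5 and 4.6]{Pan16}. He also proposed a simultaneous version \cite[Section 5]{Pan16}. Later work proves linear convergence for polyhedra \cite{Pan17a}, and enforces boundedness through an additional aggregation step \cite{Pan17b}. These rates are of the same order as those known without the halfspaces, and all of them require a dual minimizer.

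\subsection{Contributions of this paper}

We ask what the additional set gains when there is no dual minimizer. For the simultaneous version, it changes the order of convergence.

First, we show that keeping the $m$ most recent halfspaces is enough to bound the corrections, for arbitrary closed convex sets (Theorem \ref{thm:bounded}).

Our main result is Theorem \ref{thm:main}. Suppose that $X=\mathbb{R}^{n}$ and that each $C_{i}$ has an analytic boundary near $\bar{x}$. If all halfspaces are kept, then
\[
\|x^{k}-\bar{x}\|\leq Ae^{-c\sqrt{k}}
\]
for some $A,c>0$. Nothing is assumed about how the sets meet. More generally, keeping the halfspaces of the last $W_{k}$ iterations gives the bound $Ae^{-c\sqrt{W_{k}}}$. A memory of $(\log k)^{3}$ iterations is therefore enough to beat every power of $k$. We know of no earlier superpolynomial rate for a Dykstra-type algorithm on problems without a dual minimizer.

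The theorem holds however $C_{m+1}^{k}$ is chosen between $C$ and the stored halfspaces. In this generality it is sharp in three respects (Theorems \ref{thm:lower} and \ref{thm:cyclic}). The exponent $\sqrt{k}$ cannot be improved. With bounded memory, the error can be as large as a multiple of $1/k$. With cyclic projections and full memory, it can decay like an arbitrarily small power of $k$. These examples add one further valid halfspace per iteration, so they do not settle the rate when $C_{m+1}^{k}$ is exactly the intersection of the stored halfspaces.

\subsection{Notation}

We write $P_{D}$, $N_{D}$ and $\delta^{*}(\cdot,D)$ for the projection, normal cone and support function of a closed convex set $D$. Superscripts on vectors and sets count iterations. We fix weights $\lambda_{1},\dots,\lambda_{m}>0$ with sum one, and put $\|y\|^{2}=\sum_{i}\lambda_{i}\|y_{i}\|^{2}$ for $y=(y_{1},\dots,y_{m})\in X^{m}$. In all proofs, we translate the problem so that $\bar{x}=0$.

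\section{Preliminaries: The extended simultaneous Dykstra's algorithm}

In this section, we write out the algorithm proposed in \cite[Section 5]{Pan16} and derive its basic estimate. The correction for the additional set is denoted by $p^{k}$.

\begin{algorithm}\label{alg:main}
(Extended simultaneous Dykstra's algorithm) Choose $y^{0}\in X^{m}$. Set $p^{0}=0$, $H_{m+1}^{0}=X$ and $x^{0}=d-\sum_{i}\lambda_{i}y_{i}^{0}$.

\upshape
01\quad For $k=1,2,\dots$

02\qquad For $i=1,\dots,m$

03\qquad\quad $x_{i}^{k}=P_{C_{i}}(x^{k-1}+y_{i}^{k-1})$

04\qquad\quad $y_{i}^{k}=x^{k-1}+y_{i}^{k-1}-x_{i}^{k}$

05\qquad\quad $H_{i}^{k}=\{x:\ip{y_{i}^{k}}{x-x_{i}^{k}}\leq0\}$

06\qquad End for

07\qquad Choose a closed convex set $C_{m+1}^{k}$ with $C\subset C_{m+1}^{k}\subset H_{m+1}^{k-1}$

08\qquad $z^{k}=\sum_{i}\lambda_{i}x_{i}^{k}+p^{k-1}$

09\qquad $x^{k}=P_{C_{m+1}^{k}}(z^{k})$ and $p^{k}=z^{k}-x^{k}$

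10\qquad $H_{m+1}^{k}=\{x:\ip{p^{k}}{x-x^{k}}\leq0\}$

11\quad End for
\end{algorithm}

If $C_{m+1}^{k}=X$ for all $k$, then $p^{k}=0$ and this is the algorithm of \cite{IDP91}. In all cases, induction gives
\begin{equation}
x^{k}+p^{k}+\sum_{i}\lambda_{i}y_{i}^{k}=d.\label{eq:sum}
\end{equation}

\begin{defn}
(Memory) Let $W_{k}\in\{1,\dots,k\}$ be such that $k-W_{k}$ is nondecreasing. A run of Algorithm \ref{alg:main} has \emph{memory} $\{W_{k}\}$ if
\[
C_{m+1}^{k}\subset H_{i}^{j}\quad\text{for all }i\in\{1,\dots,m\}\text{ and }k-W_{k}<j\leq k.
\]
It has \emph{full memory} if this holds with $W_{k}=k$.
\end{defn}

The simplest such choice of $C_{m+1}^{k}$ is the intersection of these halfspaces with $H_{m+1}^{k-1}$. Line 9 is then a quadratic program.

Up to a constant and a scaling of the variables, the dual objective of the BAP is
\[
v(w)=\tfrac{1}{2}\Big\|d-\bar{x}-\sum_{i}\lambda_{i}w_{i}\Big\|^{2}+\sum_{i}\lambda_{i}\delta^{*}(w_{i},C_{i}-\bar{x}),\qquad w\in X^{m}.
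\]
We have $\inf v=0$, whether or not the infimum is attained; see \cite{GM89} or \cite[Proposition 2.2]{Pan16}. For $k\geq1$, define
\begin{align}
v_{k}&=\tfrac{1}{2}\|x^{k}-\bar{x}\|^{2}+\sum_{i}\lambda_{i}\ip{y_{i}^{k}}{x_{i}^{k}-\bar{x}}+\ip{p^{k}}{x^{k}-\bar{x}},\label{eq:vk}\\
\sigma_{k}&=\sum_{i}\lambda_{i}\|x_{i}^{k}-x^{k}\|^{2}.\nonumber
\end{align}
Thus $v_{k}$ is the dual gap of the problem with the additional set. Each term in \eqref{eq:vk} is nonnegative, so $\|x^{k}-\bar{x}\|^{2}\leq2v_{k}$.

The next lemma is a version of the standard proximal gradient inequality \cite[Lemma 2.3]{BT09} that allows one set to change.

\begin{lem}\label{lem:basic}
(One iteration) Let $w\in X^{m}$ and $p_{w}=d-\bar{x}-\sum_{i}\lambda_{i}w_{i}$. For $k\geq1$,
\begin{equation}\label{eq:basic}
\begin{split}
v_{k}+\tfrac{1}{2}\sigma_{k}+\tfrac{1}{2}\|y^{k}-w\|^{2}\leq{}&\tfrac{1}{2}\|y^{k-1}-w\|^{2}+\sum_{i}\lambda_{i}\delta^{*}(w_{i},C_{i}-\bar{x})\\
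&+\ip{p_{w}}{x^{k-1}-\bar{x}}-\tfrac{1}{2}\|x^{k-1}-\bar{x}\|^{2}.
\end{split}
\end{equation}
The right hand side is at most $\frac{1}{2}\|y^{k-1}-w\|^{2}+v(w)$.
\end{lem}

\begin{proof}
By line 4, $y_{i}^{k}-w_{i}+x_{i}^{k}=y_{i}^{k-1}-w_{i}+x^{k-1}$. Taking squared norms, summing with weights $\lambda_{i}/2$ and using \eqref{eq:sum}, we get
\begin{multline*}
\tfrac{1}{2}\|y^{k}-w\|^{2}+\sum_{i}\lambda_{i}\ip{y_{i}^{k}-w_{i}}{x_{i}^{k}}+\tfrac{1}{2}\sum_{i}\lambda_{i}\|x_{i}^{k}\|^{2}\\
=\tfrac{1}{2}\|y^{k-1}-w\|^{2}+\ip{p_{w}-p^{k-1}}{x^{k-1}}-\tfrac{1}{2}\|x^{k-1}\|^{2}.
\end{multline*}
Since $\sum_{i}\lambda_{i}x_{i}^{k}-x^{k}=p^{k}-p^{k-1}$, we also have
\[
\tfrac{1}{2}\sum_{i}\lambda_{i}\|x_{i}^{k}\|^{2}=\tfrac{1}{2}\sigma_{k}+\tfrac{1}{2}\|x^{k}\|^{2}+\ip{p^{k}-p^{k-1}}{x^{k}}.
\]
Now $\ip{p^{k-1}}{x^{k}}\leq\ip{p^{k-1}}{x^{k-1}}$ because $x^{k}\in H_{m+1}^{k-1}$, and $\ip{w_{i}}{x_{i}^{k}}\leq\delta^{*}(w_{i},C_{i})$. This gives \eqref{eq:basic}. The last claim follows from $\ip{p_{w}}{x}-\frac{1}{2}\|x\|^{2}\leq\frac{1}{2}\|p_{w}\|^{2}$.
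\end{proof}

\begin{prop}\label{prop:conv}
(Descent and convergence) In Algorithm \ref{alg:main}:
\begin{enumerate}
\item $v_{k}+\frac{1}{2}\sigma_{k}+\frac{1}{2}\|y^{k}-y^{k-1}\|^{2}\leq v_{k-1}$ for $k\geq2$.
\item $v_{k}\leq v(w)+\frac{1}{2k}\|y^{0}-w\|^{2}$ for all $w\in X^{m}$ and $k\geq1$.
\item The points $x^{k}$ and $x_{i}^{k}$ converge to $\bar{x}$, uniformly over the choices in line 7.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), take $w=y^{k-1}$ in \eqref{eq:basic}. Then $p_{w}=x^{k-1}+p^{k-1}$ and $\delta^{*}(w_{i},C_{i})=\ip{y_{i}^{k-1}}{x_{i}^{k-1}}$, so the right hand side is $v_{k-1}$. For (2), sum the estimate of Lemma \ref{lem:basic} over the first $k$ iterations and use (1). Since $\inf v=0$, it follows that $v_{k}\to0$ uniformly. Together with $\sigma_{k}\leq2v_{k-1}$, this gives (3).
\end{proof}

\section{Boundedness of the corrections}

We now show that the latest halfspaces keep the corrections bounded. The sets $C_{i}$ and the space $X$ are arbitrary in this section.

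\begin{thm}\label{thm:bounded}
(Bounded corrections) Suppose that $C_{m+1}^{k}\subset H_{1}^{k}\cap\cdots\cap H_{m}^{k}$ for all $k\geq1$. Then
\[
\|y^{k}\|^{2}\leq\|y^{0}\|^{2}+\|d-\bar{x}\|^{2}\quad\text{for all }k,
\]
and $\{p^{k}\}$ is bounded as well.
\end{thm}

\begin{proof}
We have $\|y_{i}^{k+1}\|=\dist(x^{k}+y_{i}^{k},C_{i})\leq\|y_{i}^{k}+x^{k}-x_{i}^{k}\|$. Since $x^{k}\in H_{i}^{k}$, the cross term in the square of the last norm is nonpositive. Hence $\|y^{k+1}\|^{2}\leq\|y^{k}\|^{2}+\sigma_{k}$. By Proposition \ref{prop:conv}(1), $\sum_{k\geq2}\sigma_{k}\leq2v_{1}$. Therefore, for $k\geq1$,
\[
\|y^{k}\|^{2}\leq\|y^{1}\|^{2}+\sigma_{1}+2v_{1}\leq\|y^{0}\|^{2}+\|d\|^{2},
\]
where the last step is Lemma \ref{lem:basic} with $k=1$ and $w=0$. The claim about $p^{k}$ follows from \eqref{eq:sum}.
\end{proof}

\begin{rem}\label{rem:plain}
(The algorithm without halfspaces) Suppose that $C_{m+1}^{k}=X$ for all $k$ and that $v$ has no minimizer. Then $v(y^{k})=v_{k}\to0$. A weak cluster point of $\{y^{k}\}$ would minimize $v$, so $\|y^{k}\|\to\infty$. Since $\|y_{i}^{k+1}\|\leq\|y_{i}^{k}\|+\|x^{k}-\bar{x}\|$, we get $\sum_{k}\|x^{k}-\bar{x}\|=\infty$. This is the obstruction noticed in \cite{GM89}.
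\end{rem}

\section{Convergence rate without a constraint qualification}

This section contains our main result. Its hypothesis concerns each set separately.

\begin{assumption}\label{ass:analytic}
(Analytic boundaries) We have $X=\mathbb{R}^{n}$. For each $i$, either $\bar{x}\in\intr C_{i}$, or $C_{i}$ coincides near $\bar{x}$ with $\{x:f_{i}(x)\leq0\}$, where $f_{i}$ is real analytic, $f_{i}(\bar{x})=0$ and $\nabla f_{i}(\bar{x})\neq0$.
\end{assumption}

This holds at every point of a set $\{f\leq0\}$, where $f$ is a convex polynomial that takes a negative value. In particular, it holds for any family of halfspaces and ellipsoids with a common point.

\begin{thm}\label{thm:main}
(Root-exponential convergence) Suppose that Assumption \ref{ass:analytic} holds, and fix $y^{0}$. There are $A,c>0$ such that every run of Algorithm \ref{alg:main} with memory $\{W_{k}\}$ satisfies
\[
\|x^{k}-\bar{x}\|\leq\sqrt{2v_{k}}\leq Ae^{-c\sqrt{W_{k}}}\quad\text{for all }k\geq1.
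\]
The constants depend neither on $\{W_{k}\}$ nor on the choices in line 7. In particular, full memory gives $\|x^{k}-\bar{x}\|\leq Ae^{-c\sqrt{k}}$.
\end{thm}

The difficulty is that line 3 projects $x^{k-1}+y_{i}^{k-1}$ rather than $x^{k-1}$. Unlike in a cutting plane method, the new halfspace need not cut off an infeasible iterate. We therefore study the corrections. We show that $\|y_{i}^{k}\|$ can increase substantially only when $x_{i}^{k}$ lands in a new part of the boundary, and that this happens $O(\ell)$ times at accuracy $e^{-\ell}$. Between these events, the error decays geometrically.

\subsection{The sets near the solution}

For the rest of this section, Assumption \ref{ass:analytic} holds and $\bar{x}=0$. Let $I=\{i:0\notin\intr C_{i}\}$. For $i\in I$ and boundary points $a,b$ of $C_{i}$ near $0$, let $u_{i}(a)$ be the unit outer normal at $a$, and put
\[
\bar{u}_{i}=u_{i}(0),\qquad g_{i}(x)=-\ip{\bar{u}_{i}}{x},\qquad\rho_{i}(a,b)=\ip{u_{i}(b)}{b-a}.
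\]
Thus $g_{i}\geq0$ on $C_{i}$, and $\rho_{i}(a,b)$ is the distance from $a$ to the tangent hyperplane at $b$. Analyticity is used only through the following lemma, which is proved in Appendix \ref{sec:caps}.

\begin{lem}\label{lem:caps}
(Caps of an analytic convex set) There are a closed ball $B$ centered at $0$ and constants $r,\kappa,\gamma>0$ such that $B\subset\intr C_{i}$ for $i\notin I$, and the following hold for $i\in I$ and $S_{i}:=B\cap\partial C_{i}$.
\begin{enumerate}
\item For $a\in S_{i}$, the ball with center $a-ru_{i}(a)$ and radius $r$ lies in $C_{i}$. Consequently, $\rho_{i}(a,b)\geq r(1-\ip{u_{i}(a)}{u_{i}(b)})$ for $a,b\in S_{i}$.
\item There is a subspace $F_{i}$ orthogonal to $\bar{u}_{i}$ such that $F_{i}\cap B\subset C_{i}$, and $\dist(a,F_{i})\leq\kappa g_{i}(a)^{\gamma}$ for all $a\in C_{i}\cap B$.
\item For each $\theta>0$, there is a number $N(\theta)$ with this property. For every $\eta>0$, the cap $\{a\in S_{i}:g_{i}(a)\leq\eta\}$ can be split into at most $N(\theta)$ pieces so that $\rho_{i}(a,b)\leq\theta\eta$ whenever $a$ and $b$ lie in the same piece.
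\end{enumerate}
\end{lem}

Next, we sort the tangencies into levels. This is facial reduction \cite{BW81}.

\begin{lem}\label{lem:facial}
(Levels of tangency) There are disjoint nonempty sets $J_{1},\dots,J_{s}\subset I$, where $s\geq0$, and numbers $\mu_{i}>0$ such that the following hold with
\[
M_{0}=\mathbb{R}^{n},\qquad M_{l}=M_{l-1}\cap\bigcap_{i\in J_{l}}F_{i},\qquad\mathcal{N}=M_{s}^{\perp}+\cone\{\bar{u}_{i}:i\in I\}.
\]
\begin{enumerate}
\item $\sum_{i\in J_{l}}\mu_{i}\bar{u}_{i}\in M_{l-1}^{\perp}$ for $l=1,\dots,s$.
\item For each $R>0$, there is $c_{R}>0$ such that $\delta^{*}(p,C)\geq c_{R}\dist(p,\mathcal{N})^{2}$ whenever $\|p\|\leq R$. In particular, $d\in\mathcal{N}$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $J_{1},\dots,J_{l-1}$ have been chosen. If a nontrivial nonnegative combination of the normals $\bar{u}_{i}$ with unused indices lies in $M_{l-1}^{\perp}$, let $J_{l}$ be its support and let $\mu_{i}$ be its coefficients. Otherwise stop with $s=l-1$. This gives (1). By Gordan's theorem of the alternative, there is $e\in M_{s}$ with $\ip{\bar{u}_{i}}{e}\leq-1$ for all unused $i\in I$.

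The polar of the polyhedral cone $\mathcal{N}$ is $T=\{x\in M_{s}:\ip{\bar{u}_{i}}{x}\leq0\text{ for }i\in I\}$. For $x\in T$, put $x'=x+\frac{2}{r}\|x\|^{2}e$. If $x$ is small, then $x'\in B\cap M_{s}$ and $\|x'\|\leq2\|x\|$. We claim that $x'\in C$. For $i\notin I$, we have $B\subset C_{i}$. For a used index, $x'\in F_{i}\cap B\subset C_{i}$. For an unused $i\in I$, we have $\ip{\bar{u}_{i}}{x'}\leq-\|x'\|^{2}/(2r)$, so $x'$ lies in the ball of Lemma \ref{lem:caps}(1) at $a=0$.

Let $\|p\|\leq R$ and $a=P_{T}(p)$. By Moreau's decomposition, $\|a\|=\dist(p,\mathcal{N})$ and $\ip{p}{a}=\|a\|^{2}$. Taking $x=ta$ with a small $t>0$ depending only on $R$, we get
\[
\delta^{*}(p,C)\geq\ip{p}{x'}\geq t\|a\|^{2}-\tfrac{2}{r}R\|e\|t^{2}\|a\|^{2}\geq\tfrac{t}{2}\|a\|^{2}.
\]
Finally, $\delta^{*}(d,C)=0$ because $P_{C}(d)=0$.
\end{proof}

\subsection{Quiet iterations}

Consider a run with memory $\{W_{k}\}$. From now on, constants may depend on the problem, the weights and $y^{0}$, but on nothing else. By Theorem \ref{thm:bounded} and Proposition \ref{prop:conv}(3), there are constants $\Lambda>0$ and $k_{0}\geq1$ such that $\|y_{i}^{k}\|\leq\Lambda$, $\|p^{k}\|\leq\Lambda$ and $x_{i}^{k}\in B$ for all $i$ and all $k\geq k_{0}$.

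Let $k\geq k_{0}$. Then $y_{i}^{k}=0$ for $i\notin I$. For $i\in I$, either $y_{i}^{k}=0$, or $x_{i}^{k}\in S_{i}$ and $y_{i}^{k}=\|y_{i}^{k}\|u_{i}(x_{i}^{k})$. We measure the misalignment of the correction by
\[
E_{i,k}=\|y_{i}^{k}\|-\ip{\bar{u}_{i}}{y_{i}^{k}}\in[0,2\Lambda],\qquad i\in I.
\]
It satisfies
\begin{equation}\label{eq:E}
rE_{i,k}\leq\Lambda g_{i}(x_{i}^{k}),\qquad rE_{i,k}\leq\frac{v_{k}}{\lambda_{i}},\qquad\big\|y_{i}^{k}-\|y_{i}^{k}\|\bar{u}_{i}\big\|^{2}\leq2\Lambda E_{i,k}.
\end{equation}
The first inequality is Lemma \ref{lem:caps}(1) with $b=0$. The same lemma with $a=0$ gives $rE_{i,k}\leq\ip{y_{i}^{k}}{x_{i}^{k}}$, and hence the second. The third follows by expanding the square.

Fix an integer $\ell\geq1$ and put $\epsilon=e^{-\ell}$. Call an iteration $k>k_{0}$ \emph{quiet} if
\begin{equation}\label{eq:quiet}
\|y_{i}^{k}\|-\|y_{i}^{k-1}\|\leq\tfrac{1}{2}g_{i}(x_{i}^{k})+\epsilon
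\end{equation}
for all $i\in I$. Since $y_{i}^{k}-y_{i}^{k-1}=x^{k-1}-x_{i}^{k}$, inequality \eqref{eq:quiet} is equivalent to
\begin{equation}\label{eq:energy}
E_{i,k}+\tfrac{1}{2}g_{i}(x_{i}^{k})\leq E_{i,k-1}+g_{i}(x^{k-1})+\epsilon.
\end{equation}

\begin{lem}\label{lem:count}
(Most iterations are quiet) There is a constant $c_{1}$ with the following property. Suppose that $k_{0}\leq k_{1}<k_{2}$, and that $x^{k}\in H_{i}^{j}$ whenever $i\in I$ and $k_{1}<j\leq k\leq k_{2}$. Then at most $c_{1}\ell$ iterations in $(k_{1},k_{2}]$ are not quiet.
\end{lem}

\begin{proof}
Fix $i\in I$ and let $\theta=\frac{1}{4}(1+\Lambda/r)^{-1}$. Divide $S_{i}$ into the layers $\{g_{i}\leq\epsilon\}$ and $\{2^{l-1}\epsilon<g_{i}\leq2^{l}\epsilon\}$ for $l\geq1$. Only $O(\ell)$ layers are nonempty. Applying Lemma \ref{lem:caps}(3) to each layer splits $S_{i}$ into $O(\ell)$ cells, such that
\[
\rho_{i}(a,b)\leq\theta\max\{\epsilon,2g_{i}(a)\}\quad\text{for }a,b\text{ in the same cell}.
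\]

If \eqref{eq:quiet} fails at $k$, then $y_{i}^{k}\neq0$, so $x_{i}^{k}$ lies in a cell. Suppose that it fails at two iterations $j<k$ of $(k_{1},k_{2}]$, with $x_{i}^{j}$ and $x_{i}^{k}$ in the same cell. Put $u=u_{i}(x_{i}^{j})$. Then
\begin{align*}
\|y_{i}^{k}\|-\|y_{i}^{k-1}\|&\leq\|y_{i}^{k}\|-\ip{u}{y_{i}^{k-1}}\\
&=\|y_{i}^{k}\|\big(1-\ip{u}{u_{i}(x_{i}^{k})}\big)+\ip{u}{x^{k-1}-x_{i}^{k}}\\
&\leq(\Lambda/r+1)\rho_{i}(x_{i}^{k},x_{i}^{j})\\
&\leq\tfrac{1}{4}\max\{\epsilon,2g_{i}(x_{i}^{k})\}.
\end{align*}
The third line uses Lemma \ref{lem:caps}(1) for the first term, and $x^{k-1}\in H_{i}^{j}$ for the second. So \eqref{eq:quiet} holds at $k$, a contradiction. Each cell thus accounts for at most one failure.
\end{proof}

\subsection{Decay along consecutive quiet iterations}

In the next two lemmas, we assume that $b\geq k_{0}$ and that all the iterations
\[
b+1,\dots,b',\qquad b':=b+(s+1)\ell,
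\]
are quiet. We call a quantity \emph{small} if its absolute value is at most $A'e^{-c'\ell}$ for some constants $A',c'>0$. In particular, these constants do not depend on $\ell$, $b$ or the iteration. Finite sums, constant multiples and fixed positive powers of small quantities are small.

\begin{lem}\label{lem:cascade}
(Approaching the subspaces $M_{l}$) For $l=0,\dots,s$, the distance $\dist(x^{k-1},M_{l})$ is small for all $k$ with $b+l\ell<k\leq b'$.
\end{lem}

\begin{proof}
The case $l=0$ is trivial. Assume the claim for $l-1$, and put
\[
\mathcal{E}_{k}=\sum_{i\in J_{l}}\mu_{i}E_{i,k},\qquad\Gamma_{k}=\sum_{i\in J_{l}}\mu_{i}g_{i}(x_{i}^{k}).
\]
By Lemma \ref{lem:facial}(1) and the induction hypothesis,
\begin{equation}\label{eq:cancel}
\sum_{i\in J_{l}}\mu_{i}g_{i}(x^{k-1})\text{ is small for }b+(l-1)\ell<k\leq b'.
\end{equation}
Summing \eqref{eq:energy} with weights $\mu_{i}$ gives $\mathcal{E}_{k}+\frac{1}{2}\Gamma_{k}\leq\mathcal{E}_{k-1}+\epsilon'$ in this range, where $\epsilon'$ is small. By \eqref{eq:E}, $\Gamma_{k}\geq(r/\Lambda)\mathcal{E}_{k}$, so
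\[
\Big(1+\frac{r}{2\Lambda}\Big)\mathcal{E}_{k}\leq\mathcal{E}_{k-1}+\epsilon'.
\]
Since $\mathcal{E}_{b+(l-1)\ell}$ is bounded by a constant, $\mathcal{E}_{k}$ is small for $b+l\ell\leq k\leq b'$. Hence $\Gamma_{k}$ is small for $b+l\ell<k\leq b'$.

Take $k$ in this last range and $i\in J_{l}$. By Lemma \ref{lem:caps}(2), $\dist(x_{i}^{k},F_{i})$ is small. By \eqref{eq:E}, both $y_{i}^{k}$ and $y_{i}^{k-1}$ are at small distance from $\mathbb{R}\bar{u}_{i}$. So $x^{k-1}=x_{i}^{k}+y_{i}^{k}-y_{i}^{k-1}$ is at small distance from $F_{i}+\mathbb{R}\bar{u}_{i}$.

It remains to control the component along $\bar{u}_{i}$. By \eqref{eq:energy}, $g_{i}(x^{k-1})\geq-E_{i,k-1}-\epsilon$ for every $i\in J_{l}$. Together with \eqref{eq:cancel}, this shows that each $g_{i}(x^{k-1})$ with $i\in J_{l}$ is small. Therefore $\dist(x^{k-1},F_{i})$ is small. The distance to an intersection of finitely many subspaces of $\mathbb{R}^{n}$ is at most a constant times the sum of the distances to them, so the claim holds for $l$.
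\end{proof}

We will use Hoffman's error bound \cite{Hof52}: the distance from a point to the solution set of a fixed consistent finite system of linear inequalities is at most a constant times the largest violation at that point.

\begin{lem}\label{lem:gap}
(Decay of the dual gap) The number $v_{b'}$ is small.
\end{lem}

\begin{proof}
Fix $j$ with $b+s\ell\leq j<b'$. We first construct a comparison vector $w$ near $y^{j}$. Put $\alpha_{i}=\|y_{i}^{j}\|$ for $i\in I$. We have $\|x^{j}\|\leq\sqrt{2v_{j}}$, and \eqref{eq:E} gives $\|y_{i}^{j}-\alpha_{i}\bar{u}_{i}\|=O(\sqrt{v_{j}})$. Since $C\subset H_{m+1}^{j}$, we have $\delta^{*}(p^{j},C)\leq\ip{p^{j}}{x^{j}}\leq v_{j}$. So $\dist(p^{j},\mathcal{N})=O(\sqrt{v_{j}})$ by Lemma \ref{lem:facial}(2). With \eqref{eq:sum}, these estimates give
\[
\dist\Big(d-\sum_{i\in I}\lambda_{i}\alpha_{i}\bar{u}_{i},\ \mathcal{N}\Big)=O(\sqrt{v_{j}}).
\]
The conditions $\alpha^{*}\geq0$ and $d-\sum_{i\in I}\lambda_{i}\alpha_{i}^{*}\bar{u}_{i}\in\mathcal{N}$ form a fixed system of linear inequalities in $\alpha^{*}$. It is consistent because $d\in\mathcal{N}$. By Hoffman's bound, it has a solution with $\|\alpha^{*}-\alpha\|=O(\sqrt{v_{j}})$.

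Put $w_{i}=\alpha_{i}^{*}\bar{u}_{i}$ for $i\in I$ and $w_{i}=0$ otherwise. Then $\|y^{j}-w\|^{2}=O(v_{j})$ and $\delta^{*}(w_{i},C_{i})=0$ for all $i$. Moreover, $p_{w}$ lies in $\mathcal{N}$ and is bounded by a constant. As $\mathcal{N}$ is finitely generated, Carath\'{e}odory's theorem lets us write
\[
p_{w}=p_{0}+\sum_{i\in I}\beta_{i}\bar{u}_{i},\qquad p_{0}\in M_{s}^{\perp},\quad\beta_{i}\geq0,
\]
with $p_{0}$ and the $\beta_{i}$ bounded by constants. For $j<k\leq b'$, Lemma \ref{lem:cascade} and \eqref{eq:energy} give
\[
\ip{p_{w}}{x^{k-1}}=\ip{p_{0}}{x^{k-1}}-\sum_{i\in I}\beta_{i}g_{i}(x^{k-1})\leq\sum_{i\in I}\beta_{i}(E_{i,k-1}-E_{i,k})+\epsilon'',
\]
where $\epsilon''$ is small and does not depend on $j$ or $k$.

Insert this into \eqref{eq:basic} and sum over $k=j+1,\dots,j+L$, where $j+L\leq b'$. Using the monotonicity of $v_{k}$ and the second inequality in \eqref{eq:E}, we obtain
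\[
Lv_{j+L}\leq\tfrac{1}{2}\|y^{j}-w\|^{2}+\sum_{i\in I}\beta_{i}E_{i,j}+L\epsilon''\leq A_{1}v_{j}+L\epsilon''
\]
for a constant $A_{1}>0$. With $L=\lceil2A_{1}\rceil$, this reads $v_{j+L}\leq\frac{1}{2}v_{j}+\epsilon''$. We apply it $\lfloor\ell/L\rfloor$ times, starting from $j=b+s\ell$, and get $v_{b'}\leq2^{-\lfloor\ell/L\rfloor}v_{1}+2\epsilon''$. Since $v_{1}\leq\frac{1}{2}(\|d\|^{2}+\|y^{0}\|^{2})$, this is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c_{2}=(c_{1}+1)(s+2)$. If $W_{k}<k_{0}+c_{2}$, the bound holds once $A$ is large enough, because $v_{k}\leq v_{1}$. Otherwise put
\[
\ell=\Big\lfloor\sqrt{(W_{k}-k_{0})/c_{2}}\Big\rfloor\geq1,\qquad k_{1}=\max\{k_{0},k-W_{k}\}.
\]
The interval $(k_{1},k]$ contains at least $c_{2}\ell^{2}$ iterations. Since $j-W_{j}$ is nondecreasing in $j$, Lemma \ref{lem:count} applies to it. So at most $c_{1}\ell$ of these iterations are not quiet, and the quiet ones form at most $c_{1}\ell+1$ stretches. As
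\[
c_{1}\ell+(c_{1}\ell+1)(s+1)\ell\leq c_{2}\ell^{2},
\]
one stretch has length at least $(s+1)\ell$. Lemma \ref{lem:gap} then gives $v_{k}\leq v_{b'}\leq A'e^{-c'\ell}$, and the theorem follows.
\end{proof}

\begin{rem}
(Limits of the corrections) With full memory, Theorem \ref{thm:main} and Proposition \ref{prop:conv}(1) give $\sum_{k}\|y^{k}-y^{k-1}\|<\infty$. Hence $y_{i}^{k}\to y_{i}^{*}\in N_{C_{i}}(\bar{x})$ and $p^{k}\to p^{*}\in N_{C}(\bar{x})$, with $d-\bar{x}=p^{*}+\sum_{i}\lambda_{i}y_{i}^{*}$. The algorithm therefore finds a single redundant constraint, $\ip{p^{*}}{x-\bar{x}}\leq0$, whose addition to the BAP restores the existence of a dual minimizer.
\end{rem}

\begin{rem}
(The other SHQP strategy) The second strategy in \cite[Subsection 4.3]{Pan16} has no additional correction, and assigns the multipliers of the quadratic program to the original sets. It does not have the rate of Theorem \ref{thm:main}. Let $C_{1}$ be the unit disc centered at $(0,1)$, let $C_{2}$ be the lower halfplane, and let $d=(1,0)$. An iteration that starts with $y_{2}=(0,\cot\theta-1)$ produces the tangent to $C_{1}$ with normal $(\sin\theta,-\cos\theta)$. The quadratic program over both halfspaces returns the point $(\tan\frac{\theta}{2},0)$, and increases $\cot\theta$ by $1/(1+\cos\theta)\in[\frac{1}{2},1]$. The error is thus of exact order $1/k$.
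\end{rem}

\section{Lower bounds}

In this section, we show that neither the rate nor the algorithmic hypotheses of Theorem \ref{thm:main} are artifacts of the proof. Both examples have two sets in $\mathbb{R}^{4}$ that satisfy Assumption \ref{ass:analytic}, with $C=\{0\}$ and the usual start $y^{0}=0$.

The \emph{cyclic} algorithm is \cite[Algorithm 3.1]{Pan16}. It is obtained from Algorithm \ref{alg:main} by replacing $x^{k-1}$ in lines 3 and 4 by $x_{i-1}^{k}$, where $x_{0}^{k}=x^{k-1}$, and by putting $z^{k}=x_{m}^{k}+p^{k-1}$. It satisfies \eqref{eq:sum} with every $\lambda_{i}$ replaced by $1$.

\begin{lem}\label{lem:steer}
(Prescribing the iterates) Let $C=\{0\}$, $y^{0}=0$ and $x^{0}=d$. Given points $x^{1},x^{2},\dots$, define $x_{i}^{k}$, $y_{i}^{k}$ and $H_{i}^{k}$ by lines 3 to 5 of either algorithm, and define $p^{k}$ by the corresponding form of \eqref{eq:sum}. Suppose that for all $k\geq1$:
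\begin{enumerate}
\item[(a)] $x^{k}\in H_{i}^{j}$ for all $i\leq m$ and $k-W_{k}<j\leq k$;
\item[(b)] $\ip{p^{k}}{x^{k}}\geq0$ and $\ip{p^{k}}{x^{k}-x^{k+1}}\geq0$.
\end{enumerate}
Then these sequences form a run of that algorithm with memory $\{W_{k}\}$.
\end{lem}

\begin{proof}
Define $H_{m+1}^{k}$ by line 10. Let $C_{m+1}^{k}$ be the intersection of $H_{m+1}^{k-1}$, $H_{m+1}^{k}$ and the halfspaces in (a). By (a) and (b), it contains $0$ and $x^{k}$. The point $x^{k}$ is the projection of $z^{k}=x^{k}+p^{k}$ onto $H_{m+1}^{k}$, and hence also onto $C_{m+1}^{k}$.
\end{proof}

\subsection{Simultaneous projections}

In the first example, long stretches of geometric decay are interrupted by single jumps. This is the pattern that the proof of Theorem \ref{thm:main} allows.

\begin{thm}\label{thm:lower}
(Sharpness of the rate) Write points of $\mathbb{R}^{4}$ as $(\xi,t,h)$ with $\xi\in\mathbb{R}^{2}$. Let
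\[
C_{1}=\{h\geq\tfrac{1}{2}\ip{\xi}{Q\xi}+\tfrac{1}{2}t^{2}\},\qquad C_{2}=\{h\leq0\},\qquad Q=\begin{pmatrix}2&1\\1&1\end{pmatrix},
\]
and let $d=(0,\frac{1}{10},-1)$, $\lambda_{1}=\lambda_{2}=\frac{1}{2}$ and $y^{0}=0$.
\begin{enumerate}
\item Algorithm \ref{alg:main} has a run with full memory such that $\|x^{k}-\bar{x}\|\geq c\,81^{-\sqrt{2k}}$ for some $c>0$ and all $k\geq1$.
\item For each integer $W\geq1$, it has a run with memory $W_{k}=\min\{k,W\}$ such that $\|x^{k}-\bar{x}\|\geq c/k$ for some $c>0$ and all $k\geq1$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: The data.} For $\nu\geq1$, put $(R_{\nu},\ell_{\nu})=(\varepsilon9^{-\nu},\nu)$ in case (1), and $(R_{\nu},\ell_{\nu})=(\varepsilon/\nu,W)$ in case (2). Let $a=(3,7)$ and $e=(1,0)$, so that
\[
Q^{-1}a=(-4,11),\quad Q^{-1}e=(1,-1),\quad\ip{a}{Q^{-1}a}=65,\quad\ip{e}{Q^{-1}e}=1.
\]
Let $\eta^{1}=0$, and let $\eta^{2},\eta^{3},\dots$ run through the blocks
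\[
R_{\nu}a,\quad R_{\nu}e,\quad4^{-1}R_{\nu}e,\quad\dots,\quad4^{-\ell_{\nu}}R_{\nu}e\qquad(\nu=1,2,\dots).
\]
Put $r_{1}=R_{1}$, and $r_{k}=R_{\nu}$ if $k$ is in block $\nu$. Let
\[
T_{0}=\tfrac{1}{10},\qquad T_{k}=2\cdot10^{5}\sum_{l\geq k}r_{l}^{2}\quad(k\geq1).
\]
For $k$ in block $\nu$, the number $T_{k}$ is $O(\varepsilon^{2}\nu81^{-\nu})$ in case (1) and $O(\varepsilon^{2}W/\nu)$ in case (2). We can therefore fix $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
\sum_{k\geq1}r_{k}^{2}\leq10^{-3},\qquad\sum_{k\geq1}T_{k}^{2}\leq10^{-4},\qquad2T_{k}\leq4^{-\ell_{\nu}}R_{\nu}\ \text{ for }k\text{ in block }\nu.
\end{equation}

Starting from $\alpha_{0}=1$ and $\tau_{0}=0$, choose $\alpha_{k}\geq\alpha_{k-1}$ and $\tau_{k}\geq0$ such that
\[
(1+\alpha_{k})\tau_{k}=T_{k-1}+\alpha_{k-1}\tau_{k-1},\qquad\alpha_{k}=\alpha_{k-1}+\tfrac{1}{2}\ip{\eta^{k}}{Q^{-1}\eta^{k}}+\tfrac{1}{2}\tau_{k}^{2}.
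\]
The intermediate value theorem shows that this is possible. Suppose that $\alpha_{k-1}\leq1.1$. Then $\tau_{j}\leq0.5T_{j-1}+0.55\tau_{j-1}$ for $j\leq k$, which gives $\tau_{k}\leq\frac{1}{9}$ and $\sum_{j\leq k}\tau_{j}^{2}\leq(\frac{10}{9})^{2}\sum_{j\geq0}T_{j}^{2}$. With \eqref{eq:eps}, this yields $\alpha_{k}\leq1.1$. By induction, $1\leq\alpha_{k}\leq1.1$ and $\tau_{k}\leq\frac{1}{9}$ for all $k$.

\emph{Step 2: The iterates.} For $k\geq1$, prescribe
\[
x^{k}=(\zeta^{k},T_{k},0),\qquad\zeta^{k}=Q^{-1}\eta^{k+1}+\alpha_{k+1}\eta^{k+1}-\alpha_{k}\eta^{k}.
\]
All the points $x^{k}$, including $x^{0}=d$, lie in $C_{2}$. So $y_{2}^{k}=0$ and $H_{2}^{k}=\mathbb{R}^{4}$. We also have
\[
x_{1}^{k}=(Q^{-1}\eta^{k},\tau_{k},\alpha_{k}-\alpha_{k-1}),\qquad y_{1}^{k}=\alpha_{k}(\eta^{k},\tau_{k},-1).
\]
Indeed, the first vector is on the boundary of $C_{1}$, the second is an outer normal there, and their sum is $x^{k-1}+y_{1}^{k-1}$.

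\emph{Step 3: Condition (a).} The inclusion $x^{k}\in H_{1}^{j}$ reads
\begin{equation}\label{eq:cut}
\ip{\eta^{j}}{\zeta^{k}}+\tau_{j}T_{k}-\tfrac{1}{2}\tau_{j}^{2}\leq\tfrac{1}{2}\ip{\eta^{j}}{Q^{-1}\eta^{j}}.
\end{equation}
It holds for $j=1$, because $T_{k}\leq\frac{1}{100}$ and $\tau_{1}\geq\frac{1}{21}$. For $2\leq j\leq k$, \eqref{eq:eps} gives $\tau_{j}T_{k}-\frac{1}{2}\tau_{j}^{2}\leq\frac{1}{2}T_{k}^{2}\leq\frac{1}{4}\ip{\eta^{j}}{Q^{-1}\eta^{j}}$. So \eqref{eq:cut} follows from
\begin{equation}\label{eq:cut2}
\ip{\eta^{j}}{\zeta^{k}}\leq\tfrac{1}{4}\ip{\eta^{j}}{Q^{-1}\eta^{j}}.
\end{equation}

If $k+1$ does not start a block, then $\zeta^{k}$ is a positive multiple of one of
\[
(1+\alpha_{k+1}-3\alpha_{k},\,-1-7\alpha_{k}),\qquad(1+\alpha_{k+1}-4\alpha_{k},\,-1).
\]
Both of its coordinates are negative, while those of $\eta^{j}$ are nonnegative. So \eqref{eq:cut2} holds.

If $k+1$ starts block $\nu'$, then $\zeta^{k}=R_{\nu'}(-4+3\alpha_{k+1},\,11+7\alpha_{k+1})-\alpha_{k}\eta^{k}$. Its first coordinate is negative, and $\ip{a}{\zeta^{k}}\leq131R_{\nu'}$. Thus \eqref{eq:cut2} holds when $\eta^{j}$ is a multiple of $e$. The remaining case is $\eta^{j}=R_{\nu}a$ with $\nu<\nu'$. In case (1), \eqref{eq:cut2} holds because $131R_{\nu'}\leq\frac{131}{9}R_{\nu}\leq\frac{65}{4}R_{\nu}$. In case (2), each block has $W+2$ terms, so $j<k-W$ and nothing is required.

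\emph{Step 4: Condition (b).} The $t$-coordinate of $p^{k}=d-\frac{1}{2}y_{1}^{k}-x^{k}$ is
\[
\tfrac{1}{10}-\tfrac{1}{2}\alpha_{k}\tau_{k}-T_{k}\geq\tfrac{1}{40}.
\]
Since $\|\eta^{k}\|\leq8r_{k}$, $\|Q^{-1}\|\leq3$ and $r_{k}$ is nonincreasing, both $\zeta^{k}$ and $\zeta^{k+1}$ have norm at most $42r_{k}$. The $\xi$-part of $p^{k}$ has norm at most $47r_{k}$. Both $T_{k}$ and $T_{k}-T_{k+1}$ are at least $2\cdot10^{5}r_{k}^{2}$. So both inner products in (b) are at least $(5000-47\cdot84)r_{k}^{2}>0$.

By Lemma \ref{lem:steer}, we have a run of the algorithm, and $\|x^{k}\|\geq T_{k}$. In case (1), an index $k$ in block $\nu$ satisfies $\nu\leq\sqrt{2k}$. In case (2), we have $r_{l}\geq\varepsilon/l$. The two bounds follow.
\end{proof}

\subsection{Cyclic projections}

The proof of Lemma \ref{lem:count} uses the fact that the point passed to $C_{i}$ lies in the halfspaces that $C_{i}$ produced earlier. In a cyclic sweep, this is only guaranteed for the first set. In the next example, the first projection keeps pushing the second one away from the part of the boundary where useful halfspaces are found.

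\begin{thm}\label{thm:cyclic}
(The cyclic algorithm can be slow) Let $q\geq2$ be even. Write points of $\mathbb{R}^{4}$ as $(\xi_{1},\xi_{2},t,h)$, and let
\[
C_{1}=\{h\geq\tfrac{1}{2}(\xi_{1}+\xi_{2})^{2}\},\qquad C_{2}=\{h\leq-500\xi_{2}^{2}-t^{q}\}.
\]
For some $d$, the cyclic algorithm has a run with $y^{0}=0$ and full memory such that $\|x^{k}-\bar{x}\|\geq ck^{-1/(q-1)}$ for some $c>0$ and all $k\geq1$.
\end{thm}

\begin{proof}
\emph{Step 1: The data.} Let $\beta^{*}=1/(40000q)$. Fix $D>0$ with $(4D/3)^{q}\leq\beta^{*}/2$, and let $d=(0,0,D,-1)$. Put $T_{0}=D$ and
\[
R_{k}=\varepsilon k^{-q/(2q-2)},\qquad T_{k}=\frac{400}{D}\sum_{l>k}R_{l}^{2}\qquad(k\geq1).
\]
Then $R_{k}\leq2R_{k+1}$, and $T_{k}$ is of exact order $\varepsilon^{2}k^{-1/(q-1)}$. Throughout, $\varepsilon>0$ is sufficiently small. In particular, $T_{k}^{q}\leq R_{k+1}^{2}$ and $T_{k}\leq D/6$ for $k\geq1$.

Let $\alpha_{1}=1$ and $\omega_{1}=\Delta_{1}=0$. For $k\geq2$, put
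\[
\alpha_{k}=\alpha_{k-1}-\tfrac{49}{2}R_{k}^{2},\qquad\omega_{k}=(-1)^{k}R_{k},\qquad\Delta_{k}=\alpha_{k}\omega_{k}-\alpha_{k-1}\omega_{k-1}.
\]
Then $\frac{1}{2}\leq\alpha_{k}\leq1$, and $\frac{1}{2}R_{k}\leq|\Delta_{k}|\leq3R_{k}$ for $k\geq2$.

\emph{Step 2: The iterates.} For $k\geq1$, prescribe
\[
x^{k}=(\omega_{k+1}+2\Delta_{k+1},\,0,\,T_{k},\,25R_{k+1}^{2}).
\]
Its first coordinate has absolute value at most $7R_{k+1}$, so $x^{k}\in C_{1}$. As in the previous proof, adding the two vectors verifies that
\[
x_{1}^{k}=(\omega_{k}+\Delta_{k},\,-\Delta_{k},\,T_{k-1},\,\tfrac{1}{2}\omega_{k}^{2}),\qquad y_{1}^{k}=\alpha_{k}(\omega_{k},\omega_{k},0,-1).
\]

The point $x_{1}^{k}+y_{2}^{k-1}$ lies outside $C_{2}$. Indeed, it equals $(0,0,D,0)$ for $k=1$, and it has a positive last coordinate for $k\geq2$. Let $s_{k}$ and $\tau_{k}$ be the second and third coordinates of its projection $x_{2}^{k}$. Then $y_{2}^{k}=\beta_{k}(0,1000s_{k},q\tau_{k}^{q-1},1)$ with $\beta_{k}>0$. With $\beta_{0}=s_{0}=\tau_{0}=0$, we have
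\begin{align*}
(1+1000\beta_{k})s_{k}&=-\Delta_{k}+1000\beta_{k-1}s_{k-1},\\
\tau_{k}+q\beta_{k}\tau_{k}^{q-1}&=T_{k-1}+q\beta_{k-1}\tau_{k-1}^{q-1},\\
\beta_{k}&=\beta_{k-1}+\tfrac{1}{2}\omega_{k}^{2}+500s_{k}^{2}+\tau_{k}^{q}.
\end{align*}

Suppose that $\beta_{j}\leq\beta^{*}$ for $j<k$. Induction on $j\leq k$ in the first two equations gives
\[
|s_{j}|\leq4R_{j},\qquad0\leq\tau_{j}\leq T_{j-1}+\tfrac{1}{4}\tau_{j-1}\leq\tfrac{4}{3}D\leq1.
\]
By Minkowski's inequality, $\sum_{j\leq k}\tau_{j}^{q}\leq(\frac{4}{3})^{q}\sum_{j\geq0}T_{j}^{q}$. The third equation now gives $\beta_{k}\leq\beta^{*}/2+O(\varepsilon^{2})\leq\beta^{*}$, uniformly in $k$. So all these bounds hold for every $k$. The first equation also yields
\[
|s_{k}|\geq\frac{\frac{1}{2}R_{k}-\frac{1}{5}R_{k}}{1+\frac{1}{40}}\geq\tfrac{1}{4}R_{k}\qquad(k\geq2).
\]

\emph{Step 3: Condition (a).} We have $x^{k}\in C_{1}\subset H_{1}^{j}$. The halfspace $H_{2}^{1}$ does not depend on $\varepsilon$, and $0$ is in its interior because $\tau_{1}>0$. So it contains every $x^{k}$ with $k\geq1$ when $\varepsilon$ is small. For $2\leq j\leq k$, the convexity of $t\mapsto t^{q}$ gives
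\begin{align*}
\beta_{j}^{-1}\ip{y_{2}^{j}}{x^{k}-x_{2}^{j}}&=25R_{k+1}^{2}-500s_{j}^{2}+\tau_{j}^{q}+q\tau_{j}^{q-1}(T_{k}-\tau_{j})\\
&\leq25R_{k+1}^{2}-500s_{j}^{2}+T_{k}^{q}\leq26R_{k+1}^{2}-\tfrac{500}{16}R_{j}^{2}<0.
\end{align*}

\emph{Step 4: Condition (b).} The $t$-coordinate of $p^{k}=d-y_{1}^{k}-y_{2}^{k}-x^{k}$ is $D-q\beta_{k}\tau_{k}^{q-1}-T_{k}\geq D/2$. Its first and last coordinates have absolute values at most $9R_{k+1}$ and $1$. The second coordinates of $x^{k}$ and $x^{k+1}$ vanish. So both inner products in (b) are at least $(200-9\cdot14-25)R_{k+1}^{2}>0$.

Lemma \ref{lem:steer} applies, and $\|x^{k}\|\geq T_{k}$.
\end{proof}

\section{Conclusion}

With simultaneous projections, the additional set in the extended Dykstra's algorithm does the work of a constraint qualification. It keeps the corrections bounded for all convex sets, and it gives root-exponential convergence for sets with analytic boundaries. Our constants come from a covering argument, and the number of pieces in it grows exponentially with $n$. When $C_{m+1}^{k}$ is exactly the intersection of all the supporting halfspaces found so far, we do not know whether the simultaneous algorithm converges linearly, or whether the cyclic algorithm beats every power of $k$.

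\appendix

\section{Proof of Lemma \ref{lem:caps}}\label{sec:caps}

The proof rests on a doubling property of caps. Such properties are well known for convex hypersurfaces of finite type \cite{BNW88}. We only need caps at one point, for which a short direct argument is available.

It suffices to treat one index $i\in I$ and then take the smallest ball and the worst constants. We drop the index $i$ from $u_{i}$, $\bar{u}_{i}$, $g_{i}$, $\rho_{i}$, $S_{i}$ and $F_{i}$. By the analytic implicit function theorem, there is a ball $B_{0}$ centered at $0$ such that
\[
C_{i}\cap B_{0}=\{x\in B_{0}:G(x)\leq g(x)\}.
\]
Here $G$ is analytic and convex on a neighborhood of $B_{0}$, is constant in the direction $\bar{u}$, and satisfies $G\geq G(0)=0$. At a boundary point $b$, the vector $\bar{u}+\nabla G(b)$ is an outer normal of norm at least one. Hence, for boundary points $a,b\in B_{0}$,
\begin{equation}\label{eq:bregman}
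\rho(a,b)\leq G(a)-G(b)-\ip{\nabla G(b)}{a-b}\leq\ip{\nabla G(a)-\nabla G(b)}{a-b}.
\end{equation}
The ball $B$ will be small enough that $2B\subset B_{0}$.

\emph{Proof of (1).} Let $r>0$ be so small that $\|\nabla^{2}G\|\leq1/r$ on $B_{0}$ and that the balls in question lie in $B_{0}$. If $x$ is in the ball at $a$, then $\ip{u(a)}{x-a}\leq-\|x-a\|^{2}/(2r)$. Taylor's theorem gives
\[
G(x)-g(x)\leq\ip{\bar{u}+\nabla G(a)}{x-a}+\frac{\|x-a\|^{2}}{2r}\leq0,
\]
so $x\in C_{i}$. In particular, $x=a-ru(a)+ru(b)$ lies in $C_{i}$. The inequality $\ip{u(b)}{x-b}\leq0$ is the stated bound on $\rho(a,b)$.

\emph{The doubling property.} Let $V$ be the set of vectors $e$ such that $G(te)=0$ for all real $t$ near $0$. Since $G$ is convex and nonnegative, $V$ is a subspace. It contains $\bar{u}$, and $G$ vanishes on $V\cap B_{0}$ by analyticity. We claim that, if $B$ is small, there are $c,K>0$ and an integer $q\geq1$ such that
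\begin{equation}\label{eq:doubling}
G(x)\geq c\dist(x,V)^{q}\quad\text{and}\quad G(\pm2x)\leq KG(x)\quad\text{for all }x\in B.
\end{equation}

This is trivial if $V=\mathbb{R}^{n}$. Otherwise, let $G_{j}$ be the homogeneous part of degree $j$ of the Taylor series of $G$ at $0$. The open sets $\{G_{j}\neq0\}$ cover the unit sphere of $V^{\perp}$, so those with $j\leq q$ cover it for some $q$. Thus $\Phi(x):=\sum_{j\leq q}|G_{j}(x)|$ is at least a positive multiple of $\|x\|^{q}$ for $x\in V^{\perp}$ with $\|x\|\leq1$. By convexity, $G(x)=\max_{0\leq t\leq1}G(tx)$, and so
\[
G(x)=\max_{0\leq t\leq1}\Big|\sum_{j\leq q}G_{j}(x)t^{j}\Big|+O(\|x\|^{q+1}).
\]
All norms on the polynomials in $t$ of degree at most $q$ are equivalent. Therefore $G(x)$ and $\Phi(x)$ agree up to constant factors for small $x\in V^{\perp}$.

For a general small $x$, write $x=x'+e$ with $x'\in V^{\perp}$ and $e\in V$. Since $G(-e)=G(2e)=0$, convexity gives
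\[
2G(x'/2)\leq G(x)\leq\tfrac{1}{2}G(2x').
\]
As $\Phi(\pm2x')\leq2^{q}\Phi(x')$, the numbers $G(x)$ and $\Phi(x')$ agree up to constant factors, and \eqref{eq:doubling} follows.

\emph{Proof of (2).} Let $F=V\cap\bar{u}^{\perp}$. Both $G$ and $g$ vanish on $F\cap B$, so $F\cap B\subset C_{i}$. For $a\in C_{i}\cap B$, we have $G(a)\leq g(a)$, and \eqref{eq:doubling} gives
\[
\dist(a,F)\leq\dist(a,V)+|\ip{\bar{u}}{a}|\leq(g(a)/c)^{1/q}+g(a).
\]
Since $g$ is bounded on $B$, this proves (2) with $\gamma=1/q$.

\emph{Proof of (3).} Let $\Sigma=\{x\in B:G(x)\leq\eta\}$, which contains the cap. It is a compact neighborhood of $0$, so $U=\conv(\Sigma\cup-\Sigma)$ is the unit ball of a norm on $\mathbb{R}^{n}$. By \eqref{eq:doubling} and convexity, $G\leq K\eta$ on $2U$. Hence
\[
\pm\ip{\nabla G(a)}{e}\leq G(a\pm e)\leq K\eta\quad\text{for all }a\in\Sigma\text{ and }e\in U.
\]
If $a$ and $b$ lie in the cap and $a-b\in\delta U$, then \eqref{eq:bregman} gives $\rho(a,b)\leq2K\delta\eta$. By the usual volume argument, the unit ball of any norm on $\mathbb{R}^{n}$ can be split into at most $(1+4/\delta)^{n}$ sets of diameter at most $\delta$ in that norm. Taking $\delta=\theta/(2K)$ proves (3) with $N(\theta)=(1+8K/\theta)^{n}$. \qed

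\end{document}
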